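# Polynomial Constraints in Causal Bayesian Networks with Large C-components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the ideal of equality constraints on the interventional distributions of a causal Bayesian network whose hidden variables have prescribed finite domains. Kang and Tian decomposed this ideal when no c-component contains a directed edge, and their method is feasible only for small c-components. We give a decomposition that allows arbitrary edges and cuts through c-components. If the hidden parents of each c-component have at most $k$ joint states, then the ideal is generated, up to an explicit saturation, by closed-form relations and by the constraints of at most $n$ subproblems on $O(k\log k)$ variables each, where $n$ is the number of observed variables. We also extend the c-component factorization to a determinantal identity with an optimal threshold. When the confounding structure has bounded width, this identity reduces the problem from exponentially to polynomially many probabilities.

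## 1 Introduction

A causal Bayesian network (BN) can be tested against data because it forces relations among observational and experimental probabilities. For discrete variables, the polynomial equalities among these probabilities form the kernel of a ring homomorphism. Computing the kernel is called *implicitization* [Geiger and Meek, 1998, Garcia et al., 2005].

When hidden domains are unrestricted, [Evans, 2018] showed that the constraints of [Tian and Pearl, 2002] are the only equalities on the observational distribution. [Sachs et al., 2026] derive the inequalities as well when each c-component has one hidden parent. Prescribing the hidden domains creates further constraints. These have been studied mainly for latent class models [Garcia et al., 2005, Raicu, 2012, Draisma and Kuttler, 2014] and latent trees [Allman and Rhodes, 2008, Draisma and Kuttler, 2009], which have no edges between observed variables. [Gordon et al., 2023] allow such edges under a single hidden variable, but address identification rather than constraints. [Duarte and Solus, 2020] treat interventional ideals without hidden variables.

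The closest work is [Kang and Tian, 2007], which poses the problem for interventional distributions with hidden variables. Their Proposition 3 removes probabilities that are sums or products of others. Their Proposition 4 separates the problem into one subproblem per c-component, provided that no c-component contains a directed edge. Besides this hypothesis, two obstacles remain:

(i) *Size of the subproblems.* Each subproblem contains a whole c-component.

(ii) *Number of probabilities.* A c-component of $m$ variables still contributes at least $2^m$ probabilities after the reduction.

For (i), Theorem 1 decomposes the kernel into subproblems whose number of variables is bounded in terms of the hidden domains alone. It places no condition on the directed edges and contains their Proposition 4 as a special case. For example, if each c-component has one binary hidden parent, subproblems on four variables suffice for every graph.

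For (ii), Theorem 2 extends their product relations to determinantal ones. If the confounding structure has width at most $w$, only experiments that leave at most $3w-3$ variables unmanipulated need to be kept. The number of hidden variables in a c-component may be arbitrary.

## 2 Preliminaries and Problem Statement

### 2.1 Causal Bayesian Networks and C-factors

Let $G$ be a semi-Markovian causal BN with observed variables $V=\{V_1,\dots,V_n\}$ and a set $U$ of independent hidden roots. Every variable has a fixed finite domain with at least two values. We write $PA_i$ and $U^i$ for the observed and hidden parents of $V_i$. For $\sigma\subseteq U$, let $Dm(\sigma)$ be its set of joint states and $k_\sigma=|Dm(\sigma)|$, with $k_\emptyset=1$.

Join two observed variables when they share a hidden parent. The connected components that this induces on $W\subseteq V$ are the *c-components* of $W$.

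Fix an instantiation $v$. We regard $f_i=P(v_i\mid pa_i,U^i)$ as a function of the hidden variables and put $f_S=\prod_{V_i\in S}f_i$. Intervening on all variables outside $S$ gives the *c-factor*

$$Q[S](v)=P_{v\setminus s}(v)=E[f_S].\tag{1}$$

We usually suppress $v$. If $C_1,\dots,C_l$ are the c-components of a set containing $S$, then [Tian and Pearl, 2002]

$$Q[S]=\prod_iQ[S\cap C_i].\tag{2}$$

A *model* is a strictly positive choice of the conditional probability tables and the hidden priors.

### 2.2 Ideals, Saturation and Adjoined Roots

The *saturation* of an ideal $J$ by $h$ is $J:h^\infty=\{f: h^Nf\in J\text{ for some }N\}$. The two ideals have the same zeros wherever $h\ne0$.

**Lemma 1** *Let $\psi_a:\mathbb R[X_a]\to\mathbb R[M_a]$ be finitely many $\mathbb R$-algebra homomorphisms, with the $X_a$ pairwise disjoint and the $M_a$ pairwise disjoint. The kernel of the combined homomorphism is generated by the $\ker(\psi_a)$.*

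*Proof.* The tensor product of the injective linear maps $\mathbb R[X_a]/\ker(\psi_a)\to\mathbb R[M_a]$ is injective. ∎

Let $\chi(z)$ be monic of degree $k$ over a commutative ring $\Lambda$. To *adjoin its roots*, we take the quotient of $\Lambda[z_1,\dots,z_k]$ that equates the coefficients of $\chi(z)$ and $\prod_x(z-z_x)$. This quotient is a free $\Lambda$-module with basis $\prod_x z_x^{e_x}$, $0\le e_x\le k-x$ [Bourbaki, 1990, Ch. IV, §6]. In particular, it contains $\Lambda$. The expansion of a polynomial in this basis is its *normal form*. For several monic polynomials we repeat the construction and use the product basis.

### 2.3 Problem

Let $M$ be the set of free model parameters, with one entry of each distribution eliminated by normalization. Let $R$ be the real polynomial ring in coordinates $p_S(v)$, $\emptyset\neq S\subseteq V$, and put $p_\emptyset=1$. Since $Q[S](v)$ depends only on the values of $S$ and its observed parents, we identify $p_S(v)$ and $p_S(v')$ when $v$ and $v'$ agree there. Our goal is to describe the kernel of

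$$\Psi:R\to\mathbb R[M],\qquad p_S(v)\mapsto Q[S](v).$$

This is a prime ideal.

For $W\subseteq V$, let $R_W$ be the subring generated by the $p_S(v)$ with $S\subseteq W$, and let $\Psi_W$ be the restriction of $\Psi$ to it. Computing $\ker(\Psi_W)$ is the *subproblem on $W$*. It involves only the tables of $W$ and the priors of its hidden parents.

Distinct c-components $C_1,\dots,C_l$ of $V$ use disjoint parameters, so (2) and Lemma 1 give

$$\ker(\Psi)=\sum_i\ker(\Psi_{C_i})+\Big\langle p_S-\prod_ip_{S\cap C_i}:\forall S,v\Big\rangle.\tag{3}$$

If $C_i$ contains no directed edge, every $Q[S]$ with $S\subseteq C_i$ is a marginal of $Q[C_i]$. Then (3) becomes Proposition 4 of [Kang and Tian, 2007]. The difficulty is to go below the level of c-components.

## 3 Causal Bayesian Network with Few Hidden States

### 3.1 One Anchor

Let $\emptyset\ne\sigma\subseteq U$. An *anchor* of $\sigma$ is a set $K_\sigma$ of $2\lceil\log_2k_\sigma\rceil+1$ observed variables, each of which has $U^i=\sigma$. Their observed parents and children are arbitrary. For $x\in Dm(\sigma)$, write $r(x)=P(\sigma=x)$.

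**Lemma 2** *Given an anchor $K=K_\sigma$, one can write down $h_\sigma\in R_K\setminus\ker(\Psi)$, subsets $B_{\sigma,t}\subseteq K$ for $0\le t<k_\sigma$, and the following polynomials in $z$ over $R_K[1/h_\sigma]$:*

- *a monic $\chi_\sigma$ of degree $k_\sigma$ with invertible constant term;*
- *for each $v$, polynomials $\beta_{\sigma,t}$ and $\varphi_i$, where $V_i\in K$.*

*In every model with $h_\sigma\neq0$, the numbers $r(x)$ are distinct and are the roots of $\chi_\sigma$, and*

$$\sum_t\beta_{\sigma,t}(r(x))\,f_{B_{\sigma,t}}=\mathbf 1\{\sigma=x\},\qquad \varphi_i(r(x))=f_i(x).\tag{4}$$

The formulas are in Appendix A. We write $1/z$ for a polynomial inverse of $z$ modulo $\chi_\sigma$.

The lemma is a version of the classical diagonalization method for latent classes. The size of an anchor comes from [Allman et al., 2009], and using proxies to condition on a hidden variable is the idea of [Kuroki and Pearl, 2014]. Recovery formulas were turned into constraints for trees by [Allman and Rhodes, 2003], and for rationally identifiable models by [Boege and Solus, 2024]. Our subproblems need not be identifiable. We use anchors only to glue them together.

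### 3.2 Decomposing the Implicitization Problem

Suppose that one binary hidden variable is a parent of all of $V$. Then $\{V_1,V_2,V_3\}$ is an anchor. Once it reveals the hidden variable, each remaining $V_i$ can be examined separately, in the subproblem on $\{V_1,V_2,V_3,V_i\}$. The following definition generalizes this example.

A *decomposition* of $G$ consists of:

- a family $\Sigma$ of distinct nonempty subsets of $U$, each with a chosen anchor;
- a partition $V=D_0\cup D_1\cup\dots\cup D_m$ with all anchors in $D_0$;
- for each $a\geq1$, a subfamily $\Sigma_a\subseteq\Sigma$ of pairwise disjoint sets.

We require, for $a\ge1$:

(D1) A hidden variable with children both inside and outside $D_a$ belongs to a member of $\Sigma_a$.

(D2) If $V_i\in D_a$ and $\sigma\in\Sigma_a$, then $\sigma\subseteq U^i$ or $\sigma\cap U^i=\emptyset$.

The *pieces* are the c-components of $D_0$ and the sets $W_a=D_a\cup\bigcup_{\sigma\in\Sigma_a}K_\sigma$ for $a\ge 1$. There are at most $n$ of them. Let $R^\circ$ be generated by the rings $R_W$ of all pieces, and let $R^{\rm base}$ be generated by those of the c-components of $D_0$. Put $h=\prod_{\sigma}h_\sigma\in R^{\rm base}$.

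Adjoin roots $z_{\sigma,x}$, $x\in Dm(\sigma)$, of each $\chi_\sigma$. Call a model *good* if $h\ne0$ there. A *labeling* of a good model is a substitution $z_{\sigma,x}=r(\pi_\sigma x)$, where each $\pi_\sigma$ permutes $Dm(\sigma)$. A polynomial in the $z_{\sigma,x}$ over $R[1/h]$ is *valid* if it vanishes under every labeling of every good model.

**Lemma 3** *The coefficients of the normal form of a valid polynomial have their numerators in $\ker(\Psi)$.*

*Proof.* At a good model the labelings are $\prod_\sigma k_\sigma!$ distinct points. Every function on these points is given by a polynomial, hence by a normal form. The number of basis monomials equals the number of points, so these monomials are linearly independent there. Thus the coefficients vanish at all good models, which form a nonempty open set of parameters. ∎

We now express each c-factor through the pieces. For $\Sigma'\subseteq\Sigma$, a tuple $x=(x_\sigma)_{\sigma\in\Sigma'}$, and a set $D$ disjoint from the anchors, put

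$$[D]_{\Sigma',x}=\sum_{(t_\sigma)}\Big(\prod_{\sigma\in\Sigma'}\beta_{\sigma,t_\sigma}(z_{\sigma,x_\sigma})\Big)\,p_{D\cup\bigcup_{\sigma\in\Sigma'} B_{\sigma,t_\sigma}}.$$

By (4), its value under the identity labeling is $E[f_D\prod_{\sigma\in\Sigma'}\mathbf 1\{\sigma=x_\sigma\}]$. The members of $\Sigma_a$ are independent, so for $\emptyset\ne D\subseteq D_a$ the expression

$$g_{a,D,x}=[D]_{\Sigma_a,x}\Big/\prod_{\sigma\in\Sigma_a}z_{\sigma,x_\sigma}\tag{5}$$

evaluates to $E[f_D\mid\sigma=x_\sigma,\ \sigma\in\Sigma_a]$.

Let $D_0'$ be $D_0$ without the anchors. Introduce indeterminates $y_{a,D,x}$ indexed like the $g_{a,D,x}$, including the suppressed $v$, and set $y_{a,\emptyset,x}=1$. Define

$$F_S(z,y)=\sum_{x\in\prod_{\sigma\in\Sigma}Dm(\sigma)}[S\cap D_0']_{\Sigma,x}\ \prod_{\sigma\in\Sigma}\ \prod_{V_i\in S\cap K_\sigma}\varphi_i(z_{\sigma,x_\sigma})\ \prod_{a=1}^m y_{a,\,S\cap D_a,\,x|_{\Sigma_a}}.\tag{6}$$

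In the first factor we replace each coordinate by its product (2) over the c-components of $D_0$. Then $F_S$ has coefficients in $R^{\rm base}[1/h]$.

Call a hidden parent of $D_a$ *private* if it lies in no member of $\Sigma_a$. By (D1), all its children are in $D_a$. Summing out the private variables in (1), and then separating the cases $\sigma=x_\sigma$, gives $Q[S]=F_S(z,g)$ under the identity labeling. Another labeling only reorders the sum. Hence $p_S-F_S(z,g)$ is valid.

Let $\Phi_S\in R^\circ[1/h]$ be the constant coefficient in the normal form of $F_S(z,g)$. Choosing $N$ large enough to clear denominators, and one representative $v$ for each coordinate, put

$$I=\big\langle h^N\big(p_S(v)-\Phi_S(v)\big): S\text{ is contained in no piece}\big\rangle .$$

Lemma 3 gives $I\subseteq\ker(\Psi)$. The main result is that nothing further is needed to connect the pieces.

**Theorem 1** *For every semi-Markovian causal BN and every decomposition of it,*

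$$\ker(\Psi)=\Big(\sum_{\text{pieces }W}\ker(\Psi_W)+I\Big):h^\infty.\tag{7}$$

*The same holds for any subcollection of the coordinates that includes those of the pieces, with only the corresponding generators of $I$ kept.*

The proof is in Appendix B. Taking $\Sigma=\emptyset$ and $D_0=V$ gives $h=1$ and recovers (3). The gain comes from the fact that a large c-component with few hidden states must contain anchors.

**Corollary 1** *Let $k\ge2$, and let the directed edges among the observed variables be arbitrary.*

*(a) If the hidden parents of each c-component have at most $k$ joint states, then (7) holds with pieces of size at most $k(2\lceil\log_2k\rceil+1)$. If each c-component also has at most one hidden parent, size $2\lceil\log_2k\rceil+2$ suffices.*

*(b) If every singleton $\{U_j\}$ has an anchor and $k_{U^i}\le k$ for all $i$, then (7) holds with pieces of size at most $1+4\log_2k$.*

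*Proof.* (a) Let $\Sigma$ consist of all sets that have an anchor, and choose one anchor for each. Make each non-anchor variable $V_i$ with $U^i\in\Sigma$ a singleton block $D_a$, with $\Sigma_a=\{U^i\}$. Put all other variables in $D_0$. Conditions (D1) and (D2) hold, and $|W_a|\le2\lceil\log_2k\rceil+2$.

A c-component has at most $\log_2k$ hidden parents, so at most $k$ distinct sets $U^i$ occur in it. Each nonempty one contributes at most $2\lceil\log_2k\rceil+1$ variables to $D_0$. With one hidden parent, only one such set occurs. Variables without hidden parents are singleton pieces.

(b) Let $\Sigma$ consist of the singletons, and let $D_0$ be the union of their anchors. Make every other $V_i$ a block, with $\Sigma_a=\{\{U_j\}:U_j\in U^i\}$. The bound follows because $2\lceil\log_2s\rceil+1\le4\log_2s$ for all integers $s\ge2$. ∎

For fixed $k$, observed domain size and in-degree, we therefore need at most $n$ Gröbner basis computations of constant size to obtain the presentation (7). The generators of $I$ are exponentially many, as are the coordinates, but each is given by a formula.

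### 3.3 Explicit Generators and the Role of Saturation

In case (b), elimination can be avoided entirely. Each table entry has a formula $\hat q^i(v,u^i)$ in the adjoined roots. It is $\varphi_i$ for an anchor variable and (5) with $D=\{V_i\}$ otherwise. Writing $z_{j,x}$ for $z_{\{U_j\},x}$, consider the relations

$$\sum_xz_{j,x}=1,\qquad\sum_{v_i}\hat q^i(v,u^i)=1,\qquad \hat q^i(v,u^i)=\hat q^i(v',u^i),$$

$$p_S(v)=\sum_u\prod_jz_{j,u_j}\prod_{V_i\in S}\hat q^i(v,u^i),$$

where $v$ and $v'$ agree on $V_i$ and $PA_i$. Let $J$ be generated by the numerators of the normal form coefficients of these relations.

**Proposition 1** *If every singleton $\{U_j\}$ has an anchor, then $\ker(\Psi)=J:h^\infty$.*

*Proof.* Under any labeling, $z$ and $\hat q$ are the parameters of the model with its hidden states renamed. So the relations are valid, and $J:h^\infty\subseteq\ker(\Psi)$ by Lemma 3 and primality.

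Conversely, adjoin the roots to $(R/J)[1/h]$. The first three relations define a homomorphism from $\mathbb R[M]$ to the resulting ring. By the fourth, it sends $\Psi(p_S)$ to $p_S$. Every element of $\ker(\Psi)$ is therefore zero in that ring, and hence in $(R/J)[1/h]$. ∎

The condition $h\neq0$ matters. At degenerate points, small subproblems can miss even a constraint on pairs of variables.

**Proposition 2** *For every $m\ge2$ there is a causal BN with one binary hidden variable, and a family $p^*$ of positive distributions, with the following properties. The family satisfies $\ker(\Psi_W)$ whenever $|W|<2m$. It violates an element of $\ker(\Psi)$ that involves only coordinates with $|S|\le2$.*

*Proof.* Let $Y_1,\dots,Y_{2m}\in\{\pm1\}$ be the children of the hidden variable, indexed cyclically. Give each nonconsecutive pair $Y_i,Y_j$, $i<j$, a common binary observed parent $Z_{ij}$, which is a root. Call $Y_i$ *active* if all its parents $Z_{ij}$ equal 1 and all its parents $Z_{ji}$ equal 0. Two variables can be active together exactly when they are consecutive, so at most two are active at once.

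Let $\gamma_i=1/4$ for $i<2m$, and let $\gamma_{2m}=-1/4$. Put $p_S^*=2^{-|S|}(1+\gamma_iy_iy_{i+1})$ if $S$ contains an active pair $Y_i,Y_{i+1}$, and $p^*_S=2^{-|S|}$ otherwise.

If $W$ omits some $Y_j$, choose $\delta_i=\pm1/2$ with $\delta_i\delta_{i+1}=\gamma_i$ for all consecutive pairs in $W$. Take all roots uniform, with hidden values $u=\pm1$. Let $P(y_i\mid pa_i,u)$ be $(1+\delta_iy_iu)/2$ when $Y_i$ is active, and $1/2$ otherwise. This model agrees with $p^*$ on $R_W$.

Now let $c_i=p_{\{Y_i,Y_{i+1}\}}-p_{\{Y_i\}}p_{\{Y_{i+1}\}}$, with both variables active and equal to 1. In any model with hidden prior $(r,1-r)$ we have $c_i=r(1-r)\epsilon_i\epsilon_{i+1}$, where $\epsilon_i$ is the difference between the two values of $f_i$. Hence

$$\prod_{i\text{ odd}}c_i-\prod_{i\text{ even}}c_i\in\ker(\Psi).$$

At $p^*$ we have $c_i=\gamma_i/4$, and the two products have opposite signs. ∎

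## 4 Causal Bayesian Network with Many Hidden Variables

A long chain of confounders has many joint hidden states and no anchors. This section gives a reduction that applies to such graphs as well.

### 4.1 Determinantal Relations

For disjoint $A,B\subseteq V$, let $X$ be the set of hidden variables with a child in each, and put $\kappa(A,B)=k_X$. For fixed $v$, consider the matrix

$$\mathcal M(A,B)=\big(Q[A'\cup B']\big)_{A'\subseteq A,\ B'\subseteq B}$$

over the field of rational functions in the parameters. Its entries are $\sum_xP(x)E[f_{A'}\mid x]\,E[f_{B'}\mid x]$, so its rank is at most $\kappa(A,B)$.

For example, take the chain $V_1\leftrightarrow V_2\leftrightarrow V_3\leftrightarrow V_4$, where each $\leftrightarrow$ is a hidden parent and the middle one is binary. Whatever the directed edges are,

$$\det\begin{pmatrix}1&p_3&p_{34}\\p_2&p_{23}&p_{234}\\p_{12}&p_{123}&p_{1234}\end{pmatrix}\in\ker(\Psi),$$

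where the subscripts list the unmanipulated variables. The coefficient $p_{23}-p_2p_3$ of $p_{1234}$ is not in the kernel. So the relation generically determines the observational distribution from experiments.

A rank bound alone does not give this conclusion, since the last row of a low-rank matrix can be independent of all the others. The next lemma controls which rows are needed.

**Lemma 4** *If $\mathcal M(A,B)$ has rank $\rho$, there is $W\subseteq A$ with $|W|\le\rho-1$ such that the rows indexed by subsets of $W$ span its row space.*

The proof is in Appendix C. For one hidden variable, the analogous statement is the bound of [Gordon and Schulman, 2022] on Hadamard extensions; see also [Chen and Moitra, 2019]. We borrow their greedy selection. Their argument multiplies functions of the hidden variable, and it does not carry over when other hidden variables have been summed out. We replace multiplication by differentiation with respect to the priors.

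### 4.2 Reducing the Implicitization Problem Using Splits

A *split* of $S$ is a partition $S=A\cup B$ with

$$\min(|A|,|B|)\ge\kappa(A,B).\tag{8}$$

For each set $S$ that has a split, choose one. Apply Lemma 4 to the rows and to the columns of $\mathcal M(A,B)$. By (8), there is a nonsingular $\rho\times\rho$ submatrix indexed by proper subsets of $A$ and of $B$. Let $d_S(v)$ be its determinant, written in the coordinates $p$. Let $\Delta_S(v)$ be the determinant obtained by appending row $A$ and column $B$. Then $d_S\notin\ker(\Psi)$, $\Delta_S\in\ker(\Psi)$, and

$$\Delta_S=d_S\,p_S+e_S,\tag{9}$$

where $d_S$ and $e_S$ involve only proper subsets of $S$. When $\kappa(A,B)=1$ we get $\Delta_S=p_S-p_Ap_B$, the product relation used by Kang and Tian.

Let $\Psi'$ be the restriction of $\Psi$ to the coordinates of sets with no split, and let $d$ be the product of all the $d_S(v)$.

**Theorem 2** *For every semi-Markovian causal BN,*

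$$\ker(\Psi)=\big(\ker(\Psi')+\langle\Delta_S(v):S\text{ has a split}\rangle\big):d^\infty.$$

*Proof.* The right side lies in $\ker(\Psi)$, because this ideal is prime and does not contain $d$.

Conversely, list the coordinates of sets with a split in order of nondecreasing $|S|$. Let $f\in\ker(\Psi)$, and let $p_S(v)$ be the last listed coordinate occurring in $f$. By (9), we can write $d_S^Nf=q\Delta_S+f'$, where $f'$ involves neither this coordinate nor any later one. Also $f'\in\ker(\Psi)$. Repeating the step ends with an element of $\ker(\Psi')$. ∎

To bound the remaining sets we use a weighted form of branchwidth. For an integer $w\ge2$, say that $G$ has *confounding width at most $w$* if there is a tree of maximum degree three, with leaf set $V$, in which every edge not incident to a leaf divides $V$ into parts $A,B$ with $\kappa(A,B)\le w$.

Edges between observed variables play no role in this definition. With $k$-state confounders, a chain of any length has width at most $k$, a cycle at most $k^2$, and a tree of maximum degree $\delta$ at most $k^\delta$.

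**Corollary 2** *If $G$ has confounding width at most $w$, then $\Psi'$ involves only sets of at most $3w-3$ variables. In particular, every interventional distribution, including $P(v)$, is generically a rational function of the experiments that leave at most $3w-3$ variables unmanipulated.*

*Proof.* Let $|S|\ge3w-2$. We claim that some tree edge has at least $|S|/3$ elements of $S$ on each side. Otherwise, orient each edge away from the side with fewer than $|S|/3$, and take a sink. It cannot be a leaf, since $|S|\geq 4$. It cannot be internal, since its at most three branches would contain fewer than $|S|$ elements in total.

This edge has at least $w\ge2$ elements of $S$ on each side, so it is not incident to a leaf. Passing to subsets does not increase $\kappa$, so the edge gives a split of $S$. The last assertion follows by solving (9) recursively. ∎

For fixed width, observed domain size and in-degree, $O(n^{3w-3})$ coordinates remain. A set with no split is a single c-component. So only $O(n)$ coordinates remain if each variable also shares hidden parents with a bounded number of others.

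**Proposition 3** *Consider the chain $V_1\leftrightarrow\dots\leftrightarrow V_n$ of binary variables with no directed edges, in which the hidden parent $U_j$ of $V_j$ and $V_{j+1}$ has $j+1$ states. Then $Q[V](1,\dots,1)$ is transcendental over the field generated by all $Q[S](v)$ with $S\subsetneq V$.*

*Proof.* Take $v=(1,\dots,1)$. To prove algebraic independence we may use arbitrary real parameter values. Let $U_j$ be uniform, and let $e^j_1,\dots,e^j_j$ be orthonormal functions of $U_j$ with mean zero. With the conventions $e^{j-1}_j=1$ and $e^n_a=0$, set

$$f_j=\sum_{a\le j}e_a^{j-1}(e^j_a+t_{aj}).$$

By orthonormality, $E[f_a\cdots f_b]$ is the sum of $\prod t_{cd}$ over all partitions of $[a,b]$ into intervals $[c,d]$. It equals $t_{ab}$ plus a polynomial in the $t_{cd}$ of shorter intervals. Thus the c-factors of intervals take arbitrary values and are algebraically independent.

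Changing $v_j$ replaces $f_j$ by $1-f_j$. By (2), every $Q[S](v)$ with $S\subsetneq V$ is then a polynomial in the c-factors of proper intervals. ∎

In this chain, $A=\{V_1,\dots,V_{k-1}\}$ and its complement $B$ have $\kappa(A,B)=k$, and $B$ can be arbitrarily large. So for every $k\ge2$, the threshold (8) cannot be lowered by one, even on one side. The chain has width at most $n$, so the bound in Corollary 2 is optimal within a factor of three.

## 5 Conclusion and Future Work

We have shown that large c-components need not make implicitization large. With boundedly many hidden states per c-component, the kernel is determined by subproblems on boundedly many variables. With bounded confounding width, it is determined by experiments that leave boundedly many variables unmanipulated.

Both results concern equalities, and both need the stated experiments to be among the given distributions. Theorem 2 leaves a single problem of polynomial size, and we do not claim to solve it in polynomial time. We do not know whether that problem always decomposes as in Theorem 1. Nor do we know whether a bound on the numbers $k_{U^i}$ can replace the width in Corollary 2.

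## Appendix A: Proof of Lemma 2

Write $k=k_\sigma$, $\ell=\lceil\log_2k\rceil$ and $K=\{a_1,\dots,a_\ell,b_1,\dots,b_\ell,c\}$. For $0\le t<k$, let $A_t$ contain $a_j$, and $B_t=B_{\sigma,t}$ contain $b_j$, exactly when $2^{j-1}$ occurs in the binary expansion of $t$. Let $e=(1,0,\dots,0)^T$. For fixed $v$, define the $k\times k$ matrices

$$H=(p_{A_s\cup B_t}),\qquad H'=(p_{A_s\cup B_t\cup\{c\}}),\qquad N=H^{-1}H',\qquad\tilde N=(H'H^{-1})^T,$$

$$T_0=(\operatorname{tr}N^{s+t}),\qquad T_1=(e^THN^{s+t}e),\qquad\Omega=T_0^{-1}T_1,$$

and let $\chi(z)=\det(z-\Omega)$.

Consider $\det H$, $\det T_0$ and the resultant of $\chi$ and $z\chi'$. Clear the denominators of each using powers of the preceding ones. Let $h_\sigma$ be the product of these three polynomials over all values of $K$ and its observed parents. Over $R_K[1/h_\sigma]$, both $z$ and $\chi'(z)$ have polynomial inverses modulo $\chi$. Put

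$$\eta(z)=\frac{\operatorname{adj}(z-\Omega)\,e}{\chi'(z)},\qquad\beta=\sum_s\eta_sN^se,\qquad\alpha=\sum_s\eta_s\tilde N^se.$$

Let $\varphi_i=z^{-1}\sum_s\alpha_sp_{A_s\cup\{V_i\}}$ if $V_i$ is one of the $b_j$, and $\varphi_i=z^{-1}\sum_t\beta_tp_{B_t\cup\{V_i\}}$ otherwise. Let $\chi_\sigma$ be $\chi$ for one fixed $v$.

Now evaluate at a model. Let $F_A=(f_{A_s}(x))$, $F_B=(f_{B_s}(x))$ and $Y=(f_c(x)^s)$, with rows indexed by $x$. Let $P=\operatorname{diag}(r(x))$ and $C=\operatorname{diag}(f_c(x))$. Then $H=F_A^TPF_B$ and $H'=F_A^TPCF_B$. The vectors $F_Ae$, $F_Be$ and $Ye$ consist of ones. Whenever the inverses exist, it follows that

$$N=F_B^{-1}CF_B,\quad\tilde N=F_A^{-1}CF_A,\quad T_0=Y^TY,\quad T_1=Y^TPY,\quad\Omega=Y^{-1}PY.$$

So the three polynomials are nonzero exactly when $F_A,F_B,Y$ are nonsingular and the $r(x)$ are distinct.

For a given $v$ this can be arranged. Choose distinct $\xi_x\in(0,1)$, and set $f_{a_j}(x)=f_{b_j}(x)=\xi_x^{2^{j-1}}$ and $f_c(x)=\xi_x$. All three matrices are then Vandermonde. The $r(x)$ are distinct polynomials in the priors, so they are distinct for generic priors. Since $\ker(\Psi)$ is prime, $h_\sigma\notin\ker(\Psi)$.

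When $h_\sigma\ne0$, we have $\chi(z)=\prod_x(z-r(x))$ for every $v$. Also $\eta(r(x))=Y^{-1}e_x$, where $e_x$ is the unit vector of state $x$. Hence $F_B\beta=F_A\alpha=Y\eta=e_x$ at $z=r(x)$, which is the first identity in (4). The second follows from $E[f_i\mathbf 1\{\sigma=x\}]=r(x)f_i(x)$. ∎

## Appendix B: Proof of Theorem 1

The right side of (7) lies in $\ker(\Psi)$ by primality. Conversely, any element of $\ker(\Psi)$, multiplied by a power of $h$, is congruent modulo $I$ to an element of $\ker(\Psi)\cap R^\circ$. This uses only the generators of $I$ for coordinates that occur in it. It therefore suffices to show that each $f\in\ker(\Psi)\cap R^\circ$ is zero in

$$\Lambda=\Big(R^\circ\Big/\sum_{\text{pieces }W}\ker(\Psi_W)\Big)[1/h].$$

We may check this in the ring $\hat\Lambda\supseteq\Lambda$ obtained by adjoining the roots of all the $\chi_\sigma$. Two kinds of valid polynomials are zero in $\hat\Lambda$:

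- **(P1)** Those with coefficients in $R^{\rm base}[1/h]$. By Lemma 3, the numerators of their normal form coefficients lie in $\ker(\Psi)\cap R^{\rm base}$. By Lemma 1, this ideal is generated by the kernels of the c-components of $D_0$.
- **(P2)** Those involving only the roots for $\Sigma_a$, with coefficients in $R_{W_a}[1/\prod_{\sigma\in\Sigma_a}h_\sigma]$. By Lemma 3, the corresponding numerators lie in $\ker(\Psi_{W_a})$.

The *parameters of block $a$* are the tables of $D_a$ and the priors of its private variables. Different blocks have disjoint parameters, and none of these affects a c-factor of a subset of $D_0$. Let $\mathcal Y_a$ be the set of vectors

$$\big(E[f_D\mid\sigma=x_\sigma,\ \sigma\in\Sigma_a]\big)_{\emptyset\ne D\subseteq D_a,\ x,\ v}$$

obtained from positive parameters of block $a$. Let $\mathfrak a_a\subseteq\mathbb R[y_a]$ be its vanishing ideal.

By (D2), permuting the joint states of any $\sigma\in\Sigma_a$ turns the tables of $D_a$ into tables with the same parents. Thus $\mathcal Y_a$ is invariant under these permutations.

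**Step 1: every $q\in\mathfrak a_a$ satisfies $q(g_a)=0$ in $\hat\Lambda$.** Under a labeling of a good model, $g_a$ evaluates to a permuted point of $\mathcal Y_a$. This point lies in $\mathcal Y_a$ by invariance. So $q(g_a)$ is valid, and (P2) applies.

**Step 2: if $S$ is contained in a piece, then $p_S=F_S(z,g)$ in $\hat\Lambda$.** If $S$ lies in a c-component of $D_0$, no $g$ occurs, and (P1) applies. Suppose that $S\subseteq W_a$. By (P1),

$$\sum_{(x_\sigma)_{\sigma\notin\Sigma_a}}[\emptyset]_{\Sigma,x}=\prod_{\sigma\in\Sigma_a}z_{\sigma,x_\sigma}$$

in $\hat\Lambda$. Substituting in (6) gives

$$F_S(z,g)=\sum_{(x_\sigma)_{\sigma\in\Sigma_a}}g_{a,S\cap D_a,x}\prod_{\sigma\in\Sigma_a}\Big(z_{\sigma,x_\sigma}\prod_{V_i\in S\cap K_\sigma}\varphi_i(z_{\sigma,x_\sigma})\Big),$$

with $g_{a,\emptyset,x}=1$. The difference between this expression and $p_S$ is valid, so it is zero by (P2).

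**Step 3: $f(F(z,y))$ lies in the ideal of $\hat\Lambda[y]$ generated by the $\mathfrak a_a$.** For each $a$, choose monomials that form a basis of $\mathbb R[y_a]/\mathfrak a_a$. Their products $\mu(y)$ are linearly independent functions on $\prod_a\mathcal Y_a$. Modulo the $\mathfrak a_a$, write

$$f(F(z,y))\equiv\sum_\mu P_\mu(z)\,\mu(y),\tag{10}$$

where each $P_\mu$ has coefficients in $R^{\rm base}[1/h]$.

Fix a good model, a labeling $\pi$, and any $y\in\prod_a\mathcal Y_a$. By invariance, we can replace the parameters of each block so that its conditional expectations at the state $\pi x$ are the numbers $y_{a,D,x}$. This leaves the values of $R^{\rm base}$ unchanged. The computation following (6) shows that the numbers $F_S(z,y)$ are the c-factors of the new model, so $f$ vanishes on them.

Since $y$ was arbitrary, linear independence forces every $P_\mu$ to vanish at the chosen model and labeling. Thus each $P_\mu$ is valid, and it is zero in $\hat\Lambda$ by (P1).

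Finally, substitute $y=g$. Steps 1 and 3 give $f(F(z,g))=0$, and Step 2 gives $f(F(z,g))=f$ in $\hat\Lambda$. ∎

## Appendix C: Proof of Lemma 4

For fixed $v$, the values $f_i(y)$, $y\in Dm(U^i)$, and the free prior parameters are algebraically independent. Let $\mathbb F$ be the field they generate over $\mathbb R$. For an $\mathbb F$-valued function $\phi$ of the hidden variables, put

$$\langle\phi\rangle=\big(E[\phi f_{B'}]\big)_{B'\subseteq B}.$$

Row $A'$ of $\mathcal M(A,B)$ is $\langle f_{A'}\rangle$. Let $L(W)$ be the $\mathbb F$-span of the rows $A'\subseteq W$.

Start from $W=\emptyset$, where the dimension is 1. Add one variable of $A$ at a time, as long as some addition increases the dimension. We end with $|W|\le\rho-1$ and $L(W\cup\{V_i\})=L(W)=:L$ for all $V_i\in A\setminus W$. We show that $L$ contains every row.

Let $V_i\in A\setminus W$ and $A'\subseteq W$. The vectors spanning $L$ do not involve the $f_i(y)$, so $L$ is closed under $\partial/\partial f_i(y)$. Differentiating $\langle f_{A'}f_i\rangle\in L$ gives $\langle f_{A'}\mathbf 1\{U^i=y\}\rangle\in L$. Let $Z$ be the set of hidden parents of $A\setminus W$. Summing over suitable $y$, we obtain

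$$\langle f_{A'}\mathbf 1\{U_j=a\}\rangle\in L\qquad(A'\subseteq W,\ U_j\in Z,\ a\in Dm(U_j)).\tag{11}$$

Write $r^j_b=P(U_j=b)$. Let $\partial_{j,a}$ be the derivation of $\mathbb F$ with $\partial_{j,a}r^j_b=\mathbf 1\{b=a\}-r^j_b$ that vanishes on all other parameters. This is consistent with $\sum_br^j_b=1$. Define

$$T_{j,a}=r^j_a(1+\partial_{j,a}),$$

acting entrywise on vectors. If the values of $\phi$ do not involve the priors, expanding the expectation over the values of $U_j$ gives

$$T_{j,a}\langle\phi\rangle=\langle\phi\,\mathbf 1\{U_j=a\}\rangle.\tag{12}$$

For $U_j\in Z$, (11) and (12) show that $T_{j,a}$ sends the spanning vectors of $L$ into $L$. The operator is additive, and for $\lambda\in\mathbb F$ it satisfies

$$T_{j,a}(\lambda c)=\lambda\,T_{j,a}c+r^j_a(\partial_{j,a}\lambda)\,c.$$

Hence $T_{j,a}L\subseteq L$.

Applying these operators in succession and using (12), we find $\langle f_{A'}\mathbf 1\{Z=\zeta\}\rangle\in L$ for every joint state $\zeta$ of $Z$. For $A''\subseteq A\setminus W$, the function $f_{A''}$ is an $\mathbb F$-linear combination of these indicators. Therefore $\langle f_{A'}f_{A''}\rangle\in L$, and every row has this form. ∎

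## References

[Allman et al., 2009] E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37:3099–3132, 2009.

[Allman and Rhodes, 2003] E. S. Allman and J. A. Rhodes. Phylogenetic invariants for the general Markov model of sequence mutation. *Mathematical Biosciences*, 186:113–144, 2003.

[Allman and Rhodes, 2008] E. S. Allman and J. A. Rhodes. Phylogenetic ideals and varieties for the general Markov model. *Advances in Applied Mathematics*, 40:127–148, 2008.

[Boege and Solus, 2024] T. Boege and L. Solus. Real birational implicitization for statistical models. arXiv:2410.23102, 2024.

[Bourbaki, 1990] N. Bourbaki. *Algebra II, Chapters 4–7*. Springer, 1990.

[Chen and Moitra, 2019] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *Proceedings of STOC*, 2019.

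[Draisma and Kuttler, 2009] J. Draisma and J. Kuttler. On the ideals of equivariant tree models. *Mathematische Annalen*, 344:619–644, 2009.

[Draisma and Kuttler, 2014] J. Draisma and J. Kuttler. Bounded-rank tensors are defined in bounded degree. *Duke Mathematical Journal*, 163:35–63, 2014.

[Duarte and Solus, 2020] E. Duarte and L. Solus. Algebraic geometry of discrete interventional models. arXiv:2012.03593, 2020.

[Evans, 2018] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46:2623–2656, 2018.

[Garcia et al., 2005] L. D. Garcia, M. Stillman, and B. Sturmfels. Algebraic geometry of Bayesian networks. *Journal of Symbolic Computation*, 39:331–355, 2005.

[Geiger and Meek, 1998] D. Geiger and C. Meek. Graphical models and exponential families. In *Proceedings of UAI*, 1998.

[Gordon et al., 2023] S. Gordon, B. Mazaheri, Y. Rabani, and L. Schulman. Causal inference despite limited global confounding via mixture models. In *Proceedings of CLeaR*, 2023. arXiv:2112.11602.

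[Gordon and Schulman, 2022] S. L. Gordon and L. J. Schulman. Hadamard extensions and the identification of mixtures of product distributions. *IEEE Transactions on Information Theory*, 2022. arXiv:2101.11688.

[Kang and Tian, 2007] C. Kang and J. Tian. Polynomial constraints in causal Bayesian networks. In *Proceedings of UAI*, 2007. arXiv:1206.5275.

[Kuroki and Pearl, 2014] M. Kuroki and J. Pearl. Measurement bias and effect restoration in causal inference. *Biometrika*, 101:423–437, 2014.

[Raicu, 2012] C. Raicu. Secant varieties of Segre–Veronese varieties. *Algebra & Number Theory*, 6:1817–1868, 2012.

[Sachs et al., 2026] M. C. Sachs, E. E. Gabriel, R. J. Evans, and A. Sjölander. Deriving complete constraints in hidden variable models. arXiv:2601.11242, 2026.

[Tian and Pearl, 2002] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *Proceedings of UAI*, 2002.
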